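\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,enumitem,xspace}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\algo}{\textsf{FedSwitch}\xspace}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathbb{E}}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\sloppy

\title{\algo Revisited: Short Proofs of the\\ Convergence and Detection Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Base stations can learn jointly, from their channel measurements, the region from which a device transmits. Piana, Rini, and Tomasin support their \algo algorithm for this task with two theorems: a convergence bound for federated averaging with momentum, and a bound on the miss-detection probability of the federated test. We give a short, self-contained treatment of both. The detection bound follows, in a stronger form, from one chain of three inequalities. The convergence bound is false as stated, since a scalar quadratic loss violates it. We prove it with one constant corrected, under the same assumptions and learning rate, for every momentum coefficient $\beta\in(0,1)$ and every number $E$ of local steps. The original inequality follows unchanged whenever $E\ge 1/\beta+1/\sqrt{1-\beta}$. As $\beta\to1$, this condition is necessary up to a numerical factor.
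\end{abstract}

\section{Introduction}
\label{sec:intro}

The channel measured by a base station (BS) depends on where the transmitter is, so it can expose an impersonator located outside an authorized region. In the \algo algorithm of Piana, Rini, and Tomasin \cite{piana}, several BSs first train a common region classifier by federated averaging (FedAvg) with momentum, and then adapt it to their own data.

Each phase is motivated by a theorem. The first \cite[Th.~5.1]{piana} states that the optimality gap after $e$ rounds is $O(1/e)$, with an explicit constant. The second \cite[Th.~5.2]{piana} bounds what a BS loses by using the common test instead of its own Neyman--Pearson (NP) test. We look for the simplest proofs of these results. For the first one, this also requires correcting the constant.

\smallskip
\noindent\textbf{Relevant Literature:}
Our tools come from three lines of work.

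\noindent\emph{Convergence of FedAvg.}
The proof of \cite[Th.~5.1]{piana} is a reduction to the analysis of Li \emph{et al.} \cite{li}. That analysis tracks the distance to the minimizer, and its main lemma compares local and global optima through a heterogeneity term $\Gamma$. We bypass this lemma, and keep only the elementary client-drift estimate of \cite{stich,li}. Qu \emph{et al.} \cite{qu} refine the distance analysis to obtain linear speedup, also with Nesterov updates. Function values are tracked instead in \cite{haddadpour}, without momentum and under bounded gradient diversity.

\noindent\emph{Momentum and Biased Gradients.}
Extrapolating the iterates to remove momentum is a device from \cite{ghadimi,yang}. The closest analysis to ours is that of Yu, Jin, and Yang \cite{yu}, who treat local momentum updates with a constant learning rate and obtain stationarity guarantees. Our descent step is the standard one for biased gradients \cite[Lemma~2]{ajalloeian}, combined with the Polyak--\L{}ojasiewicz inequality as in \cite{karimi}; we rederive it in one display. Starting an induction from the gradient bound is an idea found in \cite{rakhlin}. Here we start it late, at a time when the learning rate is already small, which covers all parameter values at once.

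\noindent\emph{Mismatched Tests.}
The proof of \cite[Th.~5.2]{piana} compares two Lagrangians on the set where the tests disagree, with two cases according to the order of the thresholds. It resembles the $L^1$ bound for plug-in classifiers \cite[Ch.~2]{devroye}; see \cite{tong} for the NP setting. We use the pointwise inequality behind the NP lemma \cite{np}, applied to the federated test alone.

\smallskip
\noindent\textbf{Contributions:}
After fixing the model in Secs.~\ref{sec:setting} and \ref{sec:learning}, we obtain the following.
\begin{itemize}[leftmargin=*]
\item Sec.~\ref{sec:analysis}, Th.~\ref{th:gap} -- \textbf{Convergence from one descent inequality.} We prove the corrected bound directly from the assumptions. It contains no $\Gamma$, and it decays with the number of local steps rather than the number of rounds.
\item Sec.~\ref{sec:analysis}, Cor.~\ref{cor:original} and Prop.~\ref{prop:false} -- \textbf{Validity of the original constant.} We recover the inequality of \cite{piana} on an explicit parameter range, and show that it fails in general.
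\item Sec.~\ref{sec:analysis}, Th.~\ref{th:det} -- \textbf{Detection bound without cases.} We prove \cite[Th.~5.2]{piana} in full, and remove its dependence on the ratio of the thresholds.
\end{itemize}

\smallskip
\noindent\emph{Notation:}
We write $[K]=\{1,\dots,K\}$ and $\TV(p,p')=\frac12\int|p-p'|$. For a random vector, $\rms{\bm X}=(\Ex\|\bm X\|^2)^{1/2}$; this is a norm.

\section{Problem Setting:\\ Binary Region Classification}
\label{sec:setting}

The detection result concerns two BSs and two regions. The legitimate transmitter is in region $1$ and the attacker is in region $2$. Let $p_k^n$ be the density, with respect to a common measure, of the observation at BS $k$ for a transmission from region $n$. Put
\begin{equation}
p^n=\tfrac12(p_1^n+p_2^n),\qquad \TV_n=\TV(p_1^n,p_2^n).
\end{equation}
A test $\phi$ assigns to each observation a probability of accepting it as legitimate. Its miss-detection (MD) and false-alarm (FA) probabilities at BS $k$ are $\int\phi\,p_k^2$ and $1-\int\phi\,p_k^1$.

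As in \cite{piana,brighente}, training is idealized here as exact minimization of the population cross-entropy. For FedAvg on balanced data, this loss is $-\frac12\int[p^1\log f+p^2\log(1-f)]$, and its pointwise minimizer is $f=p^1/(p^1+p^2)$. Thresholding $f$ gives the federated test
\begin{equation}\label{eq:fedtest}
\phi_{\rm fed}=\begin{cases}1,& p^2<\tau_{\rm fed}\,p^1,\\ 0,& p^2>\tau_{\rm fed}\,p^1,\end{cases}
\end{equation}
where $\tau_{\rm fed}\ge0$ and ties are resolved arbitrarily. The NP test $\phi_k^\star$ of BS $k$ has the same form, with densities $p_k^1,p_k^2$ and a threshold $\tau_{\rm NP}$. The thresholds are normalized as in \cite[App.~B]{piana}.

\section{Learning Framework:\\ Federated Averaging With Momentum}
\label{sec:learning}

The convergence result concerns any number $K$ of BSs. BS $k$ has an empirical loss $F_k$ and a weight $q_k\ge0$, with $\sum_kq_k=1$. The analysis in \cite{piana} takes $q_k=1/K$. The global loss $F=\sum_kq_kF_k$ has minimizer $\bm w^\star$ and minimum $F^\star$.

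All BSs start from a common model $\bm w_0$ and from $\bm m_{k,-1}=\bm0$. At local step $t=0,1,\dots$, BS $k$ computes
\begin{equation}\label{eq:update}
\begin{split}
\bm m_{k,t}&=\theta\,\bm m_{k,t-1}+(1-\theta)\,\bm g_{k,t},\\
\bm w_{k,t+1}&=\bm w_{k,t}-\eta_t\,\bm m_{k,t}.
\end{split}
\end{equation}
Here $\bm g_{k,t}$ is the mean gradient at $\bm w_{k,t}$ over a uniform mini-batch of size $B_{\rm S}$, drawn independently across BSs and steps. After every $E$ steps, the local models are replaced by their weighted average. The momentum is carried over, as in \cite[App.~A]{piana}. The learning rate is that of \cite{piana}:
\begin{equation}\label{eq:rate}
\kappa=\frac L\mu,\quad\gamma=\max\{8\kappa,E\},\quad\eta_t=\frac{2}{\mu\beta(\gamma+t)},
\end{equation}
with $L$ and $\mu$ as in the assumptions below.

The algorithm of \cite{piana} has $\theta=\beta$, whereas the proof in that paper uses $\theta=1-\beta$. To cover both, we allow any $\theta\in[0,1)$ and $\beta\in(0,1]$, and set $h=\theta/(1-\theta)$.

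Dropping the index $k$ denotes the weighted average, as in $\bm w_t=\sum_kq_k\bm w_{k,t}$. The global model after $e$ rounds is then $\bm w_{eE}$. We write
\begin{equation}
\Delta_e=\Ex F(\bm w_{eE})-F^\star,\qquad D=\Ex\|\bm w_0-\bm w^\star\|^2.
\end{equation}

\section{Performance Analysis}
\label{sec:analysis}

\noindent\textbf{Assumptions:}
For convergence we use the four hypotheses of \cite{piana,li}.
\begin{enumerate}[leftmargin=*]
\item \emph{Smoothness:} each $F_k$ is $L$-smooth.
\item \emph{Strong Convexity:} each $F_k$ is $\mu$-strongly convex.
\item \emph{Bounded Variance:} the gradient at $\bm w_{k,t}$ of one uniformly drawn local sample has mean squared distance at most $\sigma_k^2$ from $\nabla F_k(\bm w_{k,t})$.
\item \emph{Bounded Second Moment:} the same gradient has mean squared norm at most $G^2$.
\end{enumerate}
The last two are imposed on the models visited during training, including the first and the last. We use two textbook consequences of the first two \cite[Sec.~2.1]{nesterov}: each $\nabla F_k$ is $L$-Lipschitz, and
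\begin{equation}\label{eq:pl}
2\mu\,(F(\bm w)-F^\star)\le\|\nabla F(\bm w)\|^2\quad\text{for all }\bm w.
\end{equation}

\smallskip
\noindent\textbf{On the Convergence of the Collaborative Phase:}
With $\Gamma=F^\star-\sum_kq_k\min F_k\ge0$, the claim of \cite[Th.~5.1]{piana} is
\begin{equation}\label{eq:original}
\Delta_e\le\frac{\kappa}{\gamma+e-1}\left(\frac{2B}{\mu}+\frac{\mu\gamma}{2}D\right),
\end{equation}
where
\begin{equation}\label{eq:B}
B=\sum_{k\in[K]}\frac{q_k^2\sigma_k^2}{B_{\rm S}^2}+6L\Gamma+\big(8(E-1)+1-\beta^2\big)G^2.
\end{equation}
The following version holds for all parameter values.

\begin{thm}[Optimality gap]\label{th:gap}
Under Assumptions 1--4, the iterates \eqref{eq:update} with learning rate \eqref{eq:rate} satisfy, at every round $e$,
\begin{equation}\label{eq:gap}
\Delta_e\le\frac{\kappa}{\gamma+eE}\left(\frac{2\bar B}{\mu}+\frac{\mu\gamma}{2}D\right),
\end{equation}
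where $\bar B=(\sigma^2+6HG^2)/\beta$ and
\begin{equation}
\sigma^2=\sum_{k\in[K]}\frac{q_k^2\sigma_k^2}{B_{\rm S}},\quad H=\max\{E-1+h,\;1-\beta\}.
\end{equation}
\end{thm}
\begin{IEEEproof}
See App.~\ref{app:gap}.
\end{IEEEproof}

The idea is that local steps and momentum both act as a delay, of about $H$ steps in total. This biases the gradient by at most $2HL\eta_tG$. While that quantity exceeds $G$, the claim already follows from \eqref{eq:pl} and Assumption~4. Afterwards, the squared bias is at most $2HL\eta_tG^2$ and can be treated as extra variance.

For $\theta=0$ and $\beta=1$ we get $\bar B=\sigma^2+6(E-1)G^2$. This is at most the constant $\sigma^2+6L\Gamma+8(E-1)^2G^2$ of \cite[Th.~1]{li}. Thus App.~\ref{app:gap} also reproves the FedAvg bound that \cite{piana} imports.

\smallskip
\noindent\textbf{On the Original Constant:}
We next compare \eqref{eq:gap} with \eqref{eq:original}.

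\begin{cor}[Recovery of the original bound]\label{cor:original}
In the setting of Th.~\ref{th:gap}, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $E\ge2$ and $(E-1)(\beta E-1)\ge h$, then \eqref{eq:original} is true as stated. For $\theta=\beta$, it suffices that
\begin{equation}\label{eq:range}
E\ge\frac1\beta+\frac1{\sqrt{1-\beta}}.
\end{equation}
\item For every $E\ge1$ and $\beta<1$, \eqref{eq:original} is true once $B$ is multiplied by $(7+6h)/(\beta(1-\beta^2))$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
See App.~\ref{app:original}.
\end{IEEEproof}

For example, \eqref{eq:range} includes all $E\ge5$ with $0.3\le\beta\le0.9$. Some restriction is unavoidable.

\begin{prop}[Counterexamples]\label{prop:false}
In each case below, there is a scalar quadratic problem that satisfies Assumptions 1--4 and violates \eqref{eq:original}:
\begin{enumerate}[label=(\alph*),leftmargin=*]
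\item $\theta=\beta$, and either $E\le1/(33\sqrt{1-\beta})$ or $(E,\beta)=(1,0.99)$;
\item $\theta=\beta\le1/26$ and $E=1$;
\item $\theta=1-\beta$, $1-\beta^2<1/512$, and $E=1$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See App.~\ref{app:false}.
\end{IEEEproof}

The three cases explain, in order, the term $h$, the factor $1/\beta$, and the first power of $B_{\rm S}$ in $\bar B$. Case (a) also shows that \eqref{eq:range} has the right order as $\beta\to1$. The argument in \cite[App.~A]{piana} omits the cross term involving the momentum when it expands a squared norm, and it divides the mini-batch variance by $B_{\rm S}^2$.

\begin{rem}[Scope of the correction]
By Prop.~\ref{prop:false}, no proof of \eqref{eq:original} can cover all parameters. We do not decide whether the exact constant \eqref{eq:B} is valid between the ranges of Cor.~\ref{cor:original}(i) and Prop.~\ref{prop:false}, for instance for $E=1$ and moderate $\beta$. Th.~\ref{th:gap} and Cor.~\ref{cor:original}(ii) do apply there, so the $O(1/e)$ rate asserted in \cite{piana} always holds.
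\end{rem}

\smallskip
\noindent\textbf{On the Cost of Using the Federated Test:}
We return to the setting of Sec.~\ref{sec:setting}. The error probabilities below may all be taken at one fixed BS, or all be averaged over the two BSs.

\begin{thm}[Federated test versus NP test]\label{th:det}
If the federated and NP tests have the same FA probability, their MD probabilities satisfy
\begin{equation}\label{eq:det}
P^{\rm fed}_{\rm MD}\le\tau_{\rm fed}\TV_1+\TV_2+P^\star_{\rm MD}.
\end{equation}
In particular, the bound of \cite[Th.~5.2]{piana} holds:
\begin{equation}\label{eq:detoriginal}
P^{\rm fed}_{\rm MD}\le\tau_{\rm fed}\TV_1+\max\Big\{1,\frac{\tau_{\rm fed}}{\tau_{\rm NP}}\Big\}\big(\TV_2+P^\star_{\rm MD}\big).
\end{equation}
\end{thm}
\begin{IEEEproof}
See App.~\ref{app:det}.
\end{IEEEproof}

\section{Conclusions}

The convergence of the collaborative phase of \algo follows from one descent inequality and an induction started at the right time. This argument corrects the constant of \cite{piana}, and gives the original inequality when there are enough local steps. The detection bound needs only the definition of the federated test, and the threshold of the local test plays no part in it.

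\appendices

\section{Proof of Theorem \ref{th:gap}}
\label{app:gap}

Put $\rho_t=2HL\eta_t$ and $\bar{\bm g}_t=\sum_kq_k\nabla F_k(\bm w_{k,t})$. Define $\eta_{-1}$ by \eqref{eq:rate}, so that $\eta_{t-1}\le\frac87\eta_t$ for all $t\ge0$. By Assumption~4 and Jensen's inequality, $\rms{\bar{\bm g}_t}$, $\rms{\bm m_{k,t}}$, and $\rms{\bm m_t}$ are at most $G$. The noise $\bm\xi_t=\bm g_t-\bar{\bm g}_t$ has mean zero given the past, and $\rms{\bm\xi_t}\le\sigma$ by Assumption~3 and independence.

\subsubsection*{1. Reduction to a Biased Gradient Step}
Let $\bm z_t=\bm w_t-h\eta_{t-1}\bm m_{t-1}$ and $\bm u_t=\nabla F(\bm z_t)$. From $\bm w_{t+1}=\bm w_t-\eta_t\bm m_t$ and $(1+h)\bm m_t=h\bm m_{t-1}+\bm g_t$, we get
\begin{equation*}
\bm z_{t+1}=\bm z_t-\eta_t(\bm v_t+\bm\xi_t),\qquad
\bm v_t=\bar{\bm g}_t-\frac{h\,\bm m_{t-1}}{\gamma+t-1}.
\end{equation*}
The local models were last synchronized at a time $s\ge t-E+1$, and $\eta_s\le2\eta_t$ because $\gamma\ge E$. A mean minimizes the weighted squared distance, so
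\begin{equation*}
\begin{split}
\sum_kq_k\rms{\bm w_{k,t}-\bm w_t}^2&\le\sum_kq_k\rms{\bm w_{k,t}-\bm w_s}^2\\
&\le\big(2(E-1)\eta_tG\big)^2.
\end{split}
\end{equation*}
Also $\rms{\bm z_t-\bm w_t}\le\frac87h\eta_tG$. As the gradients are $L$-Lipschitz, $\rms{\bm u_t-\bar{\bm g}_t}\le(2(E-1)+\frac87h)L\eta_tG$. Finally, $1/(\gamma+t-1)\le L\eta_{t-1}/2$ gives $\rms{\bm v_t-\bar{\bm g}_t}\le\frac47hL\eta_tG$. Hence
\begin{equation}\label{eq:bias}
\rms{\bm u_t-\bm v_t}\le\rho_tG,\qquad\rms{\bm u_t}\le(1+\rho_t)G.
\end{equation}

\subsubsection*{2. Descent}
Let $U_t=2\mu(\Ex F(\bm z_t)-F^\star)$, so that $U_t\le\rms{\bm u_t}^2$ by \eqref{eq:pl}. Suppose that $\rho_t\le1$. Then $L\eta_t\le1$: if $\beta\le\frac12$ we have $H\ge\frac12$, and otherwise $L\eta_t\le1/(4\beta)<1$. Smoothness and \eqref{eq:bias} give
\begin{align}
U_{t+1}&\le U_t-2\mu\eta_t\Ex\langle\bm u_t,\bm v_t\rangle+\mu L\eta_t^2\big(\rms{\bm v_t}^2+\sigma^2\big)\notag\\
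&\le U_t+\mu\eta_t\big(\rms{\bm u_t-\bm v_t}^2-\rms{\bm u_t}^2+L\eta_t\sigma^2\big)\notag\\
&\le(1-\mu\eta_t)U_t+\mu L\eta_t^2\,(2HG^2+\sigma^2),\label{eq:descent}
\end{align}
where the last line uses $\rho_t^2\le\rho_t$.

\subsubsection*{3. Induction}
Let $R=2\sigma^2+9HG^2+\mu D/\eta_0$. We claim that
\begin{equation}\label{eq:claim}
U_t\le L\eta_tR\quad\text{whenever }\rho_t\le1.
\end{equation}
For $t=0$, smoothness gives $U_0\le\mu LD\le L\eta_0R$. If $\frac12\le\rho_t\le1$, then \eqref{eq:bias} gives directly
\begin{equation*}
U_t\le(1+\rho_t)^2G^2\le\tfrac92\rho_tG^2=9HL\eta_tG^2.
\end{equation*}
Every remaining time has the form $t+1$ with $\rho_{t+1}<\frac12$, and then $\rho_t\le1$. Since $2/(\gamma+t)\le\mu\eta_t\le1$, the claim at time $t$ and \eqref{eq:descent} yield
\begin{equation*}
U_{t+1}\le L\eta_tR\Big(1-\frac{\mu\eta_t}{2}\Big)\le L\eta_{t+1}R.
\end{equation*}

\subsubsection*{4. Return to the Global Model}
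At $t=eE$ the local models agree, so $\nabla F(\bm w_t)=\bar{\bm g}_t$. By \eqref{eq:pl},
\begin{equation}\label{eq:trivial}
2\mu\Delta_e\le G^2.
\end{equation}
If $\rho_t>1$, the right side is at most $2HL\eta_tG^2$. If $\rho_t\le1$, convexity gives $F(\bm w_t)\le F(\bm z_t)+\langle\bar{\bm g}_t,\bm w_t-\bm z_t\rangle$. Hence $2\mu\Delta_e\le U_t+\frac{16}{7}h\mu\eta_tG^2$, and \eqref{eq:claim} applies. In both cases $2\mu\Delta_e\le L\eta_t(R+3HG^2)$, which is \eqref{eq:gap}. \hfill\IEEEQED

\section{Proof of Corollary \ref{cor:original}}
\label{app:original}

Assumption~4 implies Assumption~3 with $\sigma_k=G$. We may therefore apply \eqref{eq:gap} with $\bar B=(1+6H)G^2/\beta$.

For (i), first let $e<3\gamma$. Since $E\ge2$, we have $\gamma+e-1\le4\gamma\le32\kappa(E-1)$. As $B\ge8(E-1)G^2$, the right side of \eqref{eq:original} is at least $G^2/(2\mu)$, and \eqref{eq:trivial} suffices.

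Now let $e\ge3\gamma$, so that $\gamma+eE\ge\frac{3E+1}{4}(\gamma+e)$. The hypothesis gives $H/\beta\le E(E-1)$ and $1/\beta\le E\le2(E-1)$. Therefore
\begin{equation*}
\bar B\le(E-1)(6E+2)G^2\le\tfrac{3E+1}{4}B,
\end{equation*}
and \eqref{eq:gap} implies \eqref{eq:original}. For $\theta=\beta$, the hypothesis reads $(E-1)(E-1/\beta)\ge1/(1-\beta)$ with $E\ge2$, and this follows from \eqref{eq:range}.

For (ii), use $1+6H\le7+6h+6(E-1)$ and compare with the last term of \eqref{eq:B}. \hfill\IEEEQED

\section{Proof of Proposition \ref{prop:false}}
\label{app:false}

All three examples have $L=\mu=1$ and $\Gamma=0$.

\subsubsection*{(a) Large Momentum}
Let every sample loss be $w^2/2$ and let $w_0=1$. All BSs follow the same deterministic path, and $\sigma_k=0$. Since $w_t=g_t=(1+h)m_t-hm_{t-1}$, we have $2w_tm_t\ge(2+h)m_t^2-hm_{t-1}^2$. Here $\beta\ge\frac12$, so $\eta_t\le\frac12$, and expanding $w_{t+1}^2$ gives
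\begin{equation*}
w_{t+1}^2+h\eta_tm_t^2\le w_t^2+h\eta_{t-1}m_{t-1}^2\le\dots\le1.
\end{equation*}
Thus $G=1$ is valid at all times. It follows that $|m_t|\le(1-\beta)(t+1)$, and so $w_t\ge1-2t(1-\beta)/\beta$.

For $E=1$ and $\beta=0.99$ this gives $\Delta_5>0.4$, while the right side of \eqref{eq:original} is $(2(1-\beta^2)+4)/12<0.34$.

If $E\le1/(33\sqrt{1-\beta})$, take $e=136E$. Then $eE\le1/(8(1-\beta))$, so $w_{eE}\ge\frac12$ and $\Delta_e\ge\frac18$. Since $B\le8E-7$ and $\gamma\le E+7$, the right side of \eqref{eq:original} is less than $17E/e=\frac18$.

\subsubsection*{(b) Large Learning Rate}
Use the same loss and initial model. Put $n=\lfloor1/(2\beta)\rfloor\ge13$ and train for $e=n-7$ rounds, so that $\eta_t\ge4$ for $t<e$. If $|m_{t-1}|\le|w_t|$, as holds at $t=0$, then $\frac12|w_t|\le|m_t|\le|w_t|$, and
\begin{equation*}
|w_{t+1}|\ge4|m_t|-|w_t|\ge|w_t|\ge|m_t|.
\end{equation*}
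By induction $|w_t|$ is nondecreasing during training, so $G=|w_e|\ge1$ is valid. Then $\Delta_e=G^2/2$, while the right side of \eqref{eq:original} is at most $6G^2/n<G^2/2$.

\subsubsection*{(c) Mini-Batch Variance}
Take $K=1$, $w_0=0$, and the two sample losses $(w\pm1)^2/2$. Train for one round with $B_{\rm S}=16$ samples drawn with replacement. Then $w_1=-g_0/4$, so $\Ex w_1^2=1/256$ and $\Delta_1=1/512$. The values $\sigma_1=1$ and $G^2=2$ are valid, and the right side of \eqref{eq:original} is $1/1024+(1-\beta^2)/2<1/512$. \hfill\IEEEQED

\section{Proof of Theorem \ref{th:det}}
\label{app:det}

Fix a BS $k$ and let $\chi=\phi_{\rm fed}-\phi_k^\star$. By \eqref{eq:fedtest}, $\chi p^2\le\tau_{\rm fed}\,\chi p^1$ pointwise. Since $|\chi|\le1$ and $\int|p^n-p_k^n|=\TV_n$,
\begin{align*}
\int\chi p_k^2&\le\TV_2+\int\chi p^2\le\TV_2+\tau_{\rm fed}\int\chi p^1\\
&\le\TV_2+\tau_{\rm fed}\TV_1+\tau_{\rm fed}\int\chi p_k^1.
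\end{align*}
The left side is $P^{\rm fed}_{\rm MD}-P^\star_{\rm MD}$ at BS $k$. The last integral is the difference of the FA probabilities. By hypothesis it vanishes, either at BS $k$ or after averaging over $k$. This proves \eqref{eq:det}, and hence \eqref{eq:detoriginal}. \hfill\IEEEQED

\end{document}
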